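# Wait or Stop? Two Steps Already Make the Question Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the timed decision making (TDM) problem, an agent must select one candidate and may pay to observe random events before it does so. Reches, Kalech and Stern (2011) state that finding an optimal stopping policy is NP-hard. We give a short and fully explicit proof, by a reduction from Subset Product that rests on completing one square. Numbers are written in binary. The constructed instances have two waiting steps, binary trees of depth at most two, no variable shared between candidates, and a cost that depends on time alone. On these instances it is NP-hard even to decide whether to wait at the start, and #P-hard to compute the optimal expected gain.

## Introduction

An agent that chooses among uncertain alternatives can often learn more by postponing its choice, at a price. Consider an investor who may keep her cash or buy one of several stocks. Each company issues a preliminary report tomorrow and a final report the day after. The companies are unrelated, and every day of delay costs money. Should she wait for tomorrow's reports?

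Reches, Kalech and Stern (2011) formalize such questions as the TDM problem, and their main theorem is that TDM is NP-hard. Our aim is a simpler proof of that theorem, and the investor's situation is all we need. Tomorrow's reports select a random subset of given integers. A second day of waiting pays off exactly when the product of this subset equals a target. The first day is therefore worth its price exactly when such a subset exists.

This paper (1) proves the theorem in both its threshold form and its policy-finding form, using only the NP-completeness of Subset Product; (2) shows that hardness persists with non-negative utilities and the same cost for every step; and (3) deduces that the optimal expected gain is #P-hard to compute.

## Related Work

The original proof (Reches, Kalech, and Stern 2011) reduces from SAT. It stipulates that the final gain is large precisely on satisfying assignments, and it assumes bounds on the gains at earlier times. It does not exhibit leaf utilities and costs with these properties. We keep two of its ideas: fair coins guess a witness, and one candidate serves as a fallback. Our construction specifies every number, and it needs neither a formula nor assumptions about intermediate times.

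Kalech and Reches (2015) give a journal treatment of the problem. As we recall it, their hardness proof reduces from 3-SAT and lets different trees share variables, which the 2011 model forbids. We were unable to check that proof, and nothing below depends on it.

The arithmetic of our reduction comes from two other problems. Eppstein and Lueker (2002) prove that it is NP-complete to choose one distribution from each of $n$ pairs so as to minimize the expected minimum, even with three possible values. They reduce from Subset Sum, using exponentials and rounding. Agrawal, Sethuraman and Zhang (2020) prove that optimally ordering random variables for a stopping rule is NP-hard. They reduce from Subset Product with probabilities $1/a_i$ and $1/a_i^2$, and the expectation in our Equation (1) is their objective up to scaling. In both problems the agent makes a combinatorial choice, whereas in TDM it can only stop or wait. Our contribution is to leave that choice to chance and to set the waiting cost so that it detects the optimum. We use no theorem from either paper.

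## Model Description

We recall the model of Reches, Kalech and Stern. Time runs over an integer horizon $T=[0,b]$.

**Definition 1 (variables and assignments)** *Events are independent finite random variables, each with a time stamp in $T$. A global assignment $\sigma^t$ lists the outcomes of all variables with time stamp at most $t$.*

**Definition 2 (candidate tree)** *Each candidate $c_i$ has a rooted tree $ct_i$. Its internal nodes are variables, in increasing order of time along each path. Its edges are outcomes, labeled by their probabilities, and its leaves are labeled by utilities. Different trees use different variables.*

**Definition 3 (policy and gain)** *A policy maps each global assignment to* stop *or* wait*, and must stop by time $b$. On stopping at $\sigma^t$, the agent selects a candidate of highest expected utility given $\sigma^t$. Its gain is this expected utility minus the waiting cost $\mathcal{CST}(\sigma^t)$. The global expected gain $GEG(\pi)$ is the expectation of the gain under policy $\pi$.*

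**Definition 4 (TDM problem)** *Given the trees, the horizon and the cost, find a policy that maximizes $GEG$. In the decision form, a non-negative integer $K$ is also given, and the question is whether some policy has $GEG(\pi)\ge K$.*

The original definition also takes a starting time as input; ours is always $0$. Numbers are integers or ratios of integers, written in binary.

**Theorem 1** *The decision form of TDM is NP-hard, and so is finding the first action of an optimal policy. This holds even if $T=[0,2]$, $K=1$, all trees are binary and of depth at most two, and the cost is a strictly increasing function of time alone.*

## A Short Reduction

An instance of **Subset Product** consists of integers $a_1,\dots,a_n\ge2$ and $B\ge2$, with $n\ge1$. It asks whether $\prod_{i\in S}a_i=B$ for some $S\subseteq\{1,\dots,n\}$. This problem is NP-complete (Garey and Johnson 1979, problem SP14, credited to Yao). It expresses Exact Cover once each element is assigned its own prime.

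**Proof of Theorem 1:** Given an instance of Subset Product, let $N$ be its number of solutions, let $A=\prod_i a_i$, and put

$$L=A^2B^2,\qquad H=L+A^2,\qquad M=A^2H,\qquad D=H-2AB-1,\qquad \varepsilon=2^{-(n+1)}.$$

We build the following TDM instance.

- Candidate $c_0$ is a single leaf of utility $0$.
- For $1\le i\le n$, the root of $ct_i$ is a fair coin with time stamp $1$. Each side leads to its own lottery, a binary variable with time stamp $2$.
  - After heads, the lottery fails with probability $1/a_i^2$, and otherwise pays $L$.
  - After tails, the lottery fails with probability $1/a_i$, and otherwise pays $H$.
  - A failed lottery pays $-M$.
- The first waiting step costs $\varepsilon$ and the second costs $D$. Thus $\mathcal{CST}$ equals $0$, $\varepsilon$ and $\varepsilon+D$ at times $0$, $1$ and $2$. Note that $D=(AB-1)^2+A^2-2>0$.

All numbers have polynomially many bits, and the construction takes polynomial time.

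*Stopping early.* Every lottery fails with probability at least $1/A^2$, so its expected utility is at most $H-M/A^2=0$. Hence $c_0$ is a best candidate at times $0$ and $1$, and stopping then yields utility $0$.

*The second step.* Fix the coins. Let $P$ be the product of the $a_i$ whose coins show heads and $Q$ the product of the others, so that $PQ=A$. The best utility $U$ at time $2$ is $H$, $L$ or $0$. It is below $H$ exactly when all the tails lotteries fail, which has probability $1/Q$. It is $0$ exactly when the heads lotteries fail as well, and both events together have probability $1/(P^2Q)$. Therefore

$$\mathbb{E}[U]=H-\frac{H-L}{Q}-\frac{L}{P^2Q}=H-Q(P^2+B^2)=D+1-Q(P-B)^2. \tag{1}$$

Net of its cost $D$, the second step is worth $1-Q(P-B)^2$. This is $1$ if $P=B$, and at most $0$ otherwise, because $P$, $Q$ and $B$ are positive integers. So the better of stopping and waiting at time $1$ is worth $1$ if $P=B$, and $0$ otherwise.

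*The first step.* The coins give $P=B$ with probability $N/2^n$. Waiting at time $0$ and continuing optimally therefore gains

$$N/2^n-\varepsilon=(2N-1)\,\varepsilon,$$

while stopping gains $0$. Now multiply all utilities and costs by $1/\varepsilon$. They become integers, and

$$\max_\pi GEG(\pi)=\max\{0,\;2N-1\}. \tag{2}$$

If $N\ge1$, the threshold $K=1$ is reached and every optimal policy begins by waiting. If $N=0$, the threshold is not reached and every optimal policy stops at once. ∎

For example, take $(a_1,a_2)=(2,3)$ and $B=2$. Before scaling, $L=144$, $H=180$, $D=155$ and $\varepsilon=1/8$.

| Coins | $P$ | $Q$ | $\mathbb{E}[U]$ | $\mathbb{E}[U]-D$ | Best action at time 1 |
|---|---|---|---|---|---|
| tails, tails | 1 | 6 | 150 | $-5$ | stop |
| heads, tails | 2 | 3 | 156 | $1$ | wait |
| tails, heads | 3 | 2 | 154 | $-1$ | stop |
| heads, heads | 6 | 1 | 140 | $-15$ | stop |

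Waiting at time $0$ gains $1/4-1/8>0$, which reflects the single solution $S=\{1\}$.

## Analysis

The proof of Theorem 1 is complete, and this section records two by-products. The first shows that neither the negative utilities nor the unequal step costs are essential.

**Proposition 1** *With $K$ part of the input, both hardness claims of Theorem 1 hold for $T=[0,2]$, binary trees of depth at most two, non-negative integer utilities, and a cost $\mathcal{CST}(\sigma^t)=\gamma t$, where $\gamma$ is a positive integer given in the input.*

**Proof:** Take the instance before scaling and charge $D$ for each step. Add a candidate whose utility is $J$ or $-J$ according to a new fair coin at time $1$, where $J=2D-\varepsilon$. Since $A,B\ge2$,

$$J-H=AB(AB-4)+A^2-2-\varepsilon>0.$$

Stopping at time $0$ still gains $0$. If the new candidate turns out to be worth $J$, no leaf is better, and the agent takes it at time $1$. Otherwise it is worse than $c_0$, and the earlier analysis of time $1$ applies. Waiting at time $0$ thus gains

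$$\frac J2+\frac12\cdot\frac{N}{2^n}-D=(2N-1)\,\frac{\varepsilon}{2}.$$

Multiplying utilities and costs by $2/\varepsilon$ makes them integers and restores Equation (2). Finally, let $-R$ be the smallest utility and add $R$ to every leaf. This adds $R$ to the gain of every policy, so we set $K=R+1$. ∎

The second by-product comes from the fact that Equation (2) counts solutions.

**Proposition 2** *Computing $\max_\pi GEG(\pi)$ is #P-hard under the restrictions of Theorem 1.*

**Proof:** Counting the perfect matchings of a bipartite graph is #P-complete (Valiant 1979). Given such a graph with $v$ vertices and at least one edge, label its vertices with the first $v$ primes. For each edge $e$, let $a_e$ be the product of the labels of its endpoints, and let $B$ be the product of all labels. By unique factorization, a set of edges has product $B$ exactly when it is a perfect matching. Equation (2) then gives the number of perfect matchings as $\lceil \max_\pi GEG(\pi)/2\rceil$. ∎

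## Summary and Future Work

We proved that TDM is NP-hard with two waiting steps and independent candidates. The whole argument is that the second step has net value $1-Q(P-B)^2$, which is positive only at a solution of Subset Product.

Like the original argument, ours uses numbers of exponential magnitude, so it does not establish strong NP-hardness. A natural next question is whether TDM remains hard, with disjoint variables and a cost depending only on time, when all numbers are written in unary.
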